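\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}^2}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Minimax Rates for Polynomial Regression]{Minimax rates of function-on-function polynomial regression from the covariance of the predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax rates of estimation and prediction in function-on-function polynomial regression when the bounded predictor is constrained only through its covariance operator. Earlier optimal rates assume regular decay of the eigenvalues of an operator built from all moments of the predictor up to order $2p$, where $p$ is the degree. We remove this assumption. For every $p\ge2$ and every covariance of infinite rank, the rate is an explicit function of the covariance eigenvalues. This holds for all H\"older source conditions, and for general ones under a mild growth condition. For power-law covariances and predictors in a ball of radius less than one, we also find the rate with constants independent of the degree, including $p=\infty$. One truncated spectral method attains all these rates.
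\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the prediction of one random curve by a polynomial in another. We ask how the attainable accuracy depends on the degree of the polynomial and on the covariance of the predictor.

\subsection{Polynomial Regression Model}
Take compact sets $S_1,S_2\subset\mathbb R$ of positive measure, a predictor $X\in L^2(S_1)$ and a response $Y\in L^2(S_2)$. The model of degree $p$ reads
\begin{equation}\label{model}
Y(t)=\beta_0^*(t)+\sum_{l=1}^{p}\int_{S_1^l}\beta_l^*(t,s_1,\dots,s_l)\,X(s_1)\cdots X(s_l)\,ds_1\cdots ds_l+\epsilon(t).
\end{equation}
The square integrable slope $\beta^*=(\beta_l^*)_{l\le p}$ is to be estimated from $n$ independent copies of $(X,Y)$.

For $p=1$, rates are classically described through the eigenvalues $\tau_1\ge\tau_2\ge\cdots$ of the covariance operator of $X$ \cite{HH}. Higher degrees were considered by Yao and M\"uller \cite{YM}, and Holzleitner and Pereverzyev \cite{HP} analysed spectral regularization for scalar responses. The closest work to ours is that of Gupta and Sivananthan \cite{GS}, who treat \eqref{model} under a general source condition with index function $\varphi$. Let $\Gamma$ be the second moment operator of $(1,X,\dots,X^{\otimes p})$, with eigenvalues $\mu_i$ and effective dimension $\mathcal N(\lambda)$. Their main theorem gives, at a fixed confidence level and for $0\le s\le\frac12$,
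\begin{equation}\label{old}
\|\Gamma^s(\hat\beta_\lambda-\beta^*)\|\lesssim\lambda^s\Big(\varphi(\lambda)+\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}+\frac1{n\lambda}\Big).
\end{equation}
They obtain a rate and a matching lower bound by assuming $\mu_i\asymp i^{-b}$, and their proof uses $\lambda\gtrsim n^{-b/(1+b)}$. Hypotheses of the same kind underlie the optimal rates for kernel methods \cite{CD,BM,LRRC,GS2}, including those with Hilbert-valued outputs \cite{MSMGL}. Blanchard and M\"ucke \cite{BM2} relax the power law to two-sided bounds on $\mu_{2i}/\mu_i$ and express the rate through the eigenvalue counting function.

All these results take the spectrum of $\Gamma$ as given. For $p\ge2$ this operator involves the moments of $X$ up to order $2p$, so the exponent $b$ conceals the roles of both the covariance and the degree. For Gaussian data with $\tau_j\asymp j^{-a}$, Wortsman and Loureiro \cite{WL} and Paquette, Xiao and Zhu \cite{PXZ} show that polynomial features keep the exponent $a$ up to logarithms. The setting of \cite{HP,GS} allows any bounded predictor, with arbitrarily dependent principal components. We find the minimax rate in that setting, and its exponent deteriorates with the degree.

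\subsection{Contribution}
\emph{(i)} We sharpen \eqref{old}. For truncated regularization families, $\mathcal N(\lambda)$ is replaced by the number of eigenvalues of $\Gamma$ above $\lambda/3$, with no condition on the spectrum and with $\lambda$ allowed to depend on the predictors (Theorem~\ref{thm:error}). The gain can be a power of $n$ (Remark~\ref{rem:gap}).
\smallskip

\noindent\emph{(ii)} For every fixed $p\ge2$ and every covariance of infinite rank, we show that the complexity of the problem is
\begin{equation}\label{Dp}
\mathcal D_p(\lambda)=1+\sum_{j:\,\tau_j>\lambda}\min\Big\{j^{p-1},\frac{\tau_j}{\lambda}\Big\}.
\end{equation}
The minimax rate is $\lambda_n^s\varphi(\lambda_n)$, where $\lambda_n$ balances $n\lambda\varphi(\lambda)^2$ against $\mathcal D_p(\lambda)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound needs the growth condition \eqref{growth}, which every H\"older source condition satisfies. For $\tau_j\asymp j^{-a}$, the rate is that of \cite{GS} with $b=1+(a-1)/p$.
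\smallskip

\noindent\emph{(iii)} Suppose that $\tau_j\asymp j^{-a}$ and $\|X\|^2\le\kappa<1$. We prove that the largest possible $k$-th eigenvalue of $\Gamma$ has the order
\begin{equation}\label{Mp}
M_p(k)=\sum_{l=1}^{p}\kappa^l\,l^{1-a}\,k^{-1-(a-1)/l},
\end{equation}
with constants independent of $p\in\{2,3,\dots,\infty\}$. This gives the minimax rate, with no logarithmic gap, for a degree that depends on $n$ in any way.

\subsection{Notations}
Norms and inner products are those of the space in which their arguments lie, and operators carry the operator norm. The order of self-adjoint operators is written $\preceq$. We write $x\lesssim y$ if $x\le cy$ for a constant $c$, and $x\asymp y$ if also $y\lesssim x$. Eigenvalues are listed in non-increasing order and counted with multiplicity.

\subsection{Organization}
Section~\ref{sec:model} introduces the operators and the estimator. Section~\ref{sec:main} contains the assumptions and the upper bounds, followed by the lemmas that they use. Section~\ref{sec:lower} constructs least favourable predictors and proves the lower bounds.

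\section{Model and Preliminaries}\label{sec:model}
Put $H=L^2(S_1)$, $\mathcal F=\bigoplus_{l=0}^pH^{\otimes l}$ and $\LL=L^2(S_2)\otimes\mathcal F$. Let $\chi(x)=(x^{\otimes l})_{l=0}^p\in\mathcal F$, so that $\langle\chi(x),\chi(x')\rangle=\sum_{l=0}^p\langle x,x'\rangle^l$. Model \eqref{model} becomes
\[
Y=\langle\beta^*,\chi(X)\rangle_{\mathcal F}+\epsilon,\qquad\beta^*\in\LL,
\]
where the inner product acts on the second tensor factor. Predictors will satisfy $\|X\|^2\le\kappa$. Then $\|\chi(X)\|^2\le K$, where $K=(1-\kappa)^{-1}$ if $\kappa<1$ and $K=\sum_{l=0}^p\kappa^l$ otherwise. When $\kappa<1$ we allow $p=\infty$.

With $\chi_i=\chi(X_i)$, define
\[
\Gamma=\E[\chi(X)\otimes\chi(X)],\qquad\Gamma_n=\frac1n\sum_{i=1}^n\chi_i\otimes\chi_i .
\]
We use the same symbol for an operator $T$ on $\mathcal F$ and for $I\otimes T$ on $\LL$. Under this convention $\Gamma$ and $\Gamma_n$ are the operators $\mathbb A^*\mathbb A$ and $[\mathbb A^*\mathbb A]_n$ of \cite{GS}. Traces and eigenvalues are always taken on $\mathcal F$. Write $\mu_i$ and $\hat\mu_i$ for the eigenvalues of $\Gamma$ and $\Gamma_n$, and set
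\[
D(\lambda)=\#\{i:\mu_i>\lambda\},\qquad\hat D(\lambda)=\#\{i:\hat\mu_i>\lambda\},\qquad\mathcal N(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda}.
\]
We have $\tr\Gamma\le K$, and $\mu_1\ge1$ because of the constant feature. The loss $\|\Gamma^s(\hat\beta-\beta^*)\|$ is the estimation error for $s=0$ and the prediction error for $s=\frac12$.

A \emph{regularization family of qualification $\nu$} consists of functions $g_\lambda:[0,K]\to\mathbb R$, $\lambda>0$, jointly measurable in $(\lambda,t)$, such that for a constant $G$
\begin{equation}\label{filter}
(t+\lambda)|g_\lambda(t)|\le G,\qquad(t+\lambda)^\nu|r_\lambda(t)|\le G\lambda^\nu,\qquad r_\lambda(t):=1-tg_\lambda(t).
\end{equation}
Up to the value of $G$, these are the conditions used in \cite{GS}. We call the family \emph{truncated} if $g_\lambda=0$ on $[0,\lambda]$. Spectral cut-off is an example. Multiplying any family by $\mathbf 1_{\{t>\lambda\}}$ truncates it and preserves \eqref{filter} with the constant $\max\{G,2^\nu\}$. The estimator is
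\[
\hat\beta_\lambda=g_\lambda(\Gamma_n)\,\frac1n\sum_{i=1}^nY_i\otimes\chi_i .
\]

\section{Main Results}\label{sec:main}
Fix $s\in[0,\frac12]$, a qualification $\nu>s$, and positive constants $R,\sigma,\kappa$.

\subsection{Source condition and covariance class}
\begin{assumption}\label{as:1}
We have $\beta^*=\varphi(\Gamma)v$ with $\|v\|\le R$. The function $\varphi$ is continuous and non-decreasing on $[0,\infty)$, positive on $(0,\infty)$, and satisfies
\begin{equation}\label{cover}
\varphi(u)\le c_\varphi(u/t)^{\nu-s}\varphi(t),\qquad0<t\le u.
\end{equation}
\end{assumption}
Inequality \eqref{cover} says that $\nu-s$ covers $\varphi$, as is also required in \cite{GS}. An index function on $[0,K]$ is extended by the constant $\varphi(K)$. We do not need $\varphi(0)=0$, so the ball $\|\beta^*\|\le R$ is included.

\begin{assumption}\label{as:2}
Almost surely, $\|X\|^2\le\kappa$, $\E[\epsilon\mid X]=0$ and $\E[\|\epsilon\|^2\mid X]\le\sigma^2$.
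\end{assumption}

Let $C=\sum_{j\ge1}\tau_j\,e_j\otimes e_j$, where $(e_j)$ is orthonormal in $H$, $\tau_1\ge\tau_2\ge\dots>0$ and $\sum_j\tau_j\le\kappa$. Denote by $\mathcal P(C)$ the set of laws of $X$ with $\|X\|^2\le\kappa$ and uncentred covariance $\E[X\otimes X]=C$. The trace condition is necessary for this set to be non-empty. Denote by $\mathcal M(C)$ the set of models that satisfy Assumptions~\ref{as:1} and~\ref{as:2} and whose predictor has a law in $\mathcal P(C)$.

We treat two settings together. Each comes with a non-increasing function $F:(0,\infty)\to[1,\infty)$.

\begin{assumption}\label{as:3}
One of the following holds.
\begin{enumerate}
\item[(a)] The degree $2\le p<\infty$ is fixed, and $C$ and $\kappa$ are arbitrary. We put $F=\mathcal D_p$, as in \eqref{Dp}.
\item[(b)] We have $\kappa<1$ and $\tau_j\asymp j^{-a}$ with $a>1$, and the degree $2\le p\le\infty$ may depend on $n$. With $M_p$ defined by \eqref{Mp} for real $k\ge1$, we put $F(\lambda)=M_p^{-1}(\lambda)$ for $\lambda\le M_p(1)$ and $F(\lambda)=1$ otherwise.
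\end{enumerate}
\end{assumption}
Constants and thresholds may depend on $C$, $\varphi$, $G$ and the parameters fixed above, but not on the member of $\mathcal M(C)$. \emph{In case \textup{(b)} they do not depend on $p$.} Define
\begin{equation}\label{rate}
\lambda_n=\inf\{\lambda>0:\ n\lambda\varphi(\lambda)^2\ge F(\lambda)\},\qquad\rho_n=\lambda_n^s\varphi(\lambda_n).
\end{equation}
In both cases $0<\lambda_n\to0$, and $F(\lambda)\to\infty$ as $\lambda\to0$. In case (b) these limits are uniform in $p$, because $\kappa k^{-a}\le M_p(k)\le K/k$.

In case (a), let $J=\#\{j:\tau_j>\lambda\}$ and $m=\#\{j\le J:j^{p-1}\le\tau_j/\lambda\}$. By monotonicity,
\begin{equation}\label{split}
\mathcal D_p(\lambda)=1+\sum_{j\le m}j^{p-1}+\frac1\lambda\sum_{m<j\le J}\tau_j .
\end{equation}

\subsection{Convergence rates}
Put $\underline\lambda=20K(\log n)/n$. Throughout, $n\ge3$ is so large that $\underline\lambda\le1$. The first theorem holds for every law of the predictor. The lemmas cited in this subsection are proved in the next one.

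\begin{theorem}\label{thm:error}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\delta\in(0,1)$. Consider either of the following situations:
\begin{enumerate}
\item[(i)] the family is arbitrary, $\lambda\ge\underline\lambda$ is deterministic, and $d=\mathcal N(\lambda)$;
\item[(ii)] the family is truncated, $\lambda\ge\underline\lambda$ is a measurable function of $X_1,\dots,X_n$, and $d=\hat D(\lambda)$.
\end{enumerate}
With probability at least $1-\delta-1/n$,
\[
\|\Gamma^s(\hat\beta_\lambda-\beta^*)\|\le\sqrt2\,G\lambda^s\Big(c_\varphi R\,\varphi(\lambda)+\frac{\sqrt{\nu K}\,\|\beta^*\|+2\sigma\sqrt d}{\sqrt{n\lambda\delta}}\Big),
\]
and on the same event $\hat D(t)\le D(t/3)$ for all $t\ge\underline\lambda$.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event of Lemma~\ref{lem:conc}. On $\mathcal E$ the min--max principle gives $\hat\mu_i\le\frac32\mu_i+\frac12\underline\lambda$, which proves the last assertion. On $\mathcal E$ we also have $\Gamma+\lambda\preceq2(\Gamma_n+\lambda)$. Put $\zeta=n^{-1}\sum_i\epsilon_i\otimes\chi_i$, so that $\hat\beta_\lambda-\beta^*=g_\lambda(\Gamma_n)\zeta-r_\lambda(\Gamma_n)\beta^*$. Since $t^{2s}$ is operator monotone, on $\mathcal E$
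\[
2^{-1/2}\|\Gamma^s(\hat\beta_\lambda-\beta^*)\|\le\underbrace{\|(\Gamma_n+\lambda)^sg_\lambda(\Gamma_n)\zeta\|}_{\text{Term-1}}+\underbrace{\|(\Gamma_n+\lambda)^sr_\lambda(\Gamma_n)\beta^*\|}_{\text{Term-2}}.
\]

\noindent\emph{Term-1.} Given the predictors, the errors are independent and centred. By \eqref{filter} and $2s\le1$, the conditional second moment of Term-1 is at most
\[
\frac{\sigma^2}n\sum_i\hat\mu_i(\hat\mu_i+\lambda)^{2s}g_\lambda(\hat\mu_i)^2\le\frac{G^2\sigma^2\lambda^{2s-1}}n\sum_{i:\,g_\lambda(\hat\mu_i)\ne0}\frac{\hat\mu_i}{\hat\mu_i+\lambda}.
\]
In situation (ii) the last sum is at most $\hat D(\lambda)$. In situation (i) it is bounded on $\mathcal E$ by $2\tr(\Gamma_n(\Gamma+\lambda)^{-1})$, whose mean is $2\mathcal N(\lambda)$. Apply Markov's inequality, conditionally on the predictors in situation (ii). Outside an event of probability $\delta/2$, Term-1 is at most $2G\sigma\lambda^s\sqrt{d/(n\lambda\delta)}$ on $\mathcal E$.
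\smallskip

\noindent\emph{Term-2.} Let $\theta=\nu-s$. Following \cite{GS,GS2}, we compare powers of the two resolvents. By \eqref{filter} and Lemma~\ref{lem:duhamel},
\[
\text{Term-2}\le G\lambda^\nu\|(\Gamma_n+\lambda)^{-\theta}\beta^*\|\le G\lambda^\nu\|(\Gamma+\lambda)^{-\theta}\beta^*\|+G\lambda^sZ\sqrt{\theta/\lambda}.
\]
Monotonicity of $\varphi$ for $u\le\lambda$, and \eqref{cover} for $u>\lambda$, give $\varphi(u)(u+\lambda)^{-\theta}\le c_\varphi\varphi(\lambda)\lambda^{-\theta}$. Hence the first summand is at most $Gc_\varphi R\lambda^s\varphi(\lambda)$. Finally, $Z\le\|\beta^*\|\sqrt{K/(n\delta)}$ outside an event of probability $\delta/2$, again by Markov's inequality.
\end{proof}

We choose the regularization parameter from the data by
\begin{equation}\label{rule}
\hat\lambda=\min\{\lambda\ge\underline\lambda:\ n\lambda\varphi(\lambda)^2\ge1+\hat D(\lambda)\}.
\end{equation}
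The minimum exists because $\hat D$ is non-increasing and right-continuous. The rule is similar to the empirical critical radius of \cite{RWY}. It uses $\varphi$ and $K$, but not $C$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:3} hold and let the family be truncated. In case \textup{(a)} suppose also that
\begin{equation}\label{growth}
\varphi(t)^2\log(1/t)=o(F(t))\qquad(t\to0).
\end{equation}
There are $c$ and $n_0$ such that, for all $n\ge n_0$ and $\delta\in(0,1)$,
\[
\sup_{\mathcal M(C)}\PP\Big\{\|\Gamma^s(\hat\beta_{\hat\lambda}-\beta^*)\|>\frac{c\,\rho_n}{\sqrt\delta}\Big\}\le\delta+\frac1n.
\]
\end{theorem}

Condition \eqref{growth} holds for every $C$ if $\varphi(t)=O(\log^{-1/2}(1/t))$, and so for every H\"older source condition. It holds for every $\varphi$ if $\tau_j\gtrsim e^{-\gamma j}$ for some $\gamma>0$, since then $\mathcal D_p(t)\gtrsim\log^p(1/t)$.

\begin{proof}
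By Lemma~\ref{lem:upfixed} in case (a) and Lemma~\ref{lem:upall} in case (b), there is $c_1\ge1$ such that every law in $\mathcal P(C)$ satisfies
\begin{equation}\label{U}
D(c_1\lambda)\le c_1F(\lambda),\qquad\lambda>0.
\end{equation}
In case (b), \eqref{growth} holds uniformly in $p$ because $F(t)\ge(\kappa/t)^{1/a}$. So in both cases, for large $n$,
\[
n\underline\lambda\,\varphi(\underline\lambda)^2=20K\varphi(\underline\lambda)^2\log n<F(\underline\lambda),
\]
and hence $\underline\lambda\le\lambda_n$. Work on the event of Theorem~\ref{thm:error}(ii) with $\lambda=\hat\lambda$. For $t=6c_1\lambda_n$,
\[
1+\hat D(t)\le1+D(2c_1\lambda_n)\le2c_1F(2\lambda_n)\le4c_1n\lambda_n\varphi(2\lambda_n)^2\le nt\varphi(t)^2 .
\]
Thus $\hat\lambda\le6c_1\lambda_n$. By \eqref{rule} and $\|\beta^*\|\le R\varphi(K)$, the bound of Theorem~\ref{thm:error} is at most a constant times $\delta^{-1/2}\hat\lambda^s\varphi(\hat\lambda)$. By \eqref{cover}, $\hat\lambda^s\varphi(\hat\lambda)\le c_\varphi(6c_1)^\nu\rho_n$.
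\end{proof}

\begin{corollary}\label{cor:rates}
Let $\varphi(t)=t^r$ with $0<r\le\nu-s$. For fixed $p\ge2$ we have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
$\tau_j$&$\mathcal D_p(\lambda)$&$\rho_n$\\
\midrule
$j^{-a}$, \ $a>1$&$\lambda^{-1/b}$, \ $b=1+\frac{a-1}p$&$n^{-b(r+s)/(1+b+2rb)}$\\
$\exp(-j^\gamma)$, \ $\gamma>0$&$\log^{p/\gamma}(1/\lambda)$&$(n^{-1}\log^{p/\gamma}n)^{(r+s)/(1+2r)}$\\
$j^{-1}\log^{-\gamma}(j+1)$, \ $\gamma>1$&$\lambda^{-1}\log^{1-\gamma}(1/\lambda)$&$(n\log^{\gamma-1}n)^{-(r+s)/(2+2r)}$\\
\bottomrule
\end{tabular}
\end{center}
In case \textup{(b)}, put $\alpha=\log(1/\kappa)$ and $p_n^*=\sqrt{(a-1)\log n/((2+2r)\alpha)}$. Uniformly over $p_n^*\le p\le\infty$,
\begin{equation}\label{infinite}
\rho_n\asymp\Bigg[\frac{(\log n)^{3/4-a/2}}n\exp\Bigg(-\sqrt{\frac{2\alpha(a-1)\log n}{1+r}}\,\Bigg)\Bigg]^{\frac{r+s}{2+2r}}.
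\end{equation}
\end{corollary}

\begin{proof}
We use \eqref{split}. In the first row $m\asymp\lambda^{-1/(p+a-1)}$, and the last term of \eqref{split} is $O(m^p)$. In the second row $m\asymp J\asymp\log^{1/\gamma}(1/\lambda)$, and $m^p\lesssim\mathcal D_p(\lambda)\le1+J^p$. In the third row $m^p\asymp J\asymp\lambda^{-1}\log^{-\gamma}(1/\lambda)$, so $\sum_{m<j\le J}\tau_j\asymp\log^{1-\gamma}(1/\lambda)$ because $p\ge2$. The last column follows from \eqref{rate}.

For \eqref{infinite}, let $l_*=\sqrt{(a-1)(\log k)/\alpha}$. Completing the square gives, as $k\to\infty$,
\begin{equation}\label{laplace}
kM_\infty(k)=e^{-2\alpha l_*}\sum_{l\ge1}l^{1-a}e^{-\alpha(l-l_*)^2/l}\asymp l_*^{3/2-a}e^{-2\alpha l_*}.
\end{equation}
Indeed, the terms with $l_*/2\le l\le2l_*$ lie between two Gaussian sums of width of order $\sqrt{l_*}$, and the rest of the sum is exponentially small in $l_*$.

First take $p=\infty$, and write $\bar\lambda=\lambda_n$ and $k=n\bar\lambda^{1+2r}$. Then $\bar\lambda=M_\infty(k)$, so $k^{2+2r}=n(kM_\infty(k))^{1+2r}$. Hence $\log k=(\log n)/(2+2r)+O(\sqrt{\log n})$ and $l_*=p_n^*+O(1)$. Now \eqref{infinite} follows from \eqref{laplace} and $\bar\lambda^{2+2r}=kM_\infty(k)/n$.

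The terms with $l_*-2\sqrt{l_*}\le l\le l_*-\sqrt{l_*}$ already give the order of \eqref{laplace}. So for $p\ge p_n^*$ and the same $k$, we have $M_p(k)\ge c\bar\lambda$ with a constant $c\in(0,1)$. Together with $M_p\le M_\infty$, this places the parameter $\lambda_n$ for degree $p$ in $[c\bar\lambda,\bar\lambda]$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:error}(i) gives \eqref{old} on the range $\lambda\gtrsim(\log n)/n$, which is familiar for more restricted index functions \cite{LRRC,MSMGL}. The proof of Theorem~\ref{thm:upper} uses the spectrum only through \eqref{U}. Taking $F(\lambda)=\max\{1,\lambda^{-1/b}\}$ shows that $\hat\beta_{\hat\lambda}$ attains the rate of \cite{GS} whenever $\mu_i\lesssim i^{-b}$, without knowledge of $b$.
\end{remark}

\begin{remark}\label{rem:gap}
We always have $D(\lambda/3)\le4\mathcal N(\lambda)$, and the gap can be large. Fix $p$, take $\varphi(t)=t^r$ with $r>0$, and let $C$ have the eigenvalue $t_i=\kappa2^{-i}/N_i$ with multiplicity $N_i=2^{i!}$, $i\ge1$. Since $C$ is a compression of $\Gamma$, we have $\mu_j\ge\tau_j$. So every law in $\mathcal P(C)$ has $\mathcal N(\lambda)\ge\kappa2^{-i-1}/\lambda=\lambda^{-1+o(1)}$ for $t_i\le\lambda<t_{i-1}$. No choice of $\lambda$ makes the right side of \eqref{old} smaller than $n^{-(r+s)/(2+2r)+o(1)}$. On the other hand,
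\[
\mathcal D_p(t_i)\le1+(N_1+\dots+N_{i-1})^p=t_i^{-o(1)}.
\]
Along $n=\lceil\mathcal D_p(t_i)t_i^{-1-2r}\rceil$, Theorem~\ref{thm:upper} therefore gives the rate $n^{-(r+s)/(1+2r)+o(1)}$.
\end{remark}

\subsection{Auxiliary lemmas}
The first lemma is standard. We include its proof to fix the constants.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/n$, we have $-\frac12(\Gamma+\underline\lambda)\preceq\Gamma_n-\Gamma\preceq\frac12(\Gamma+\underline\lambda)$.
\end{lemma}
\begin{proof}
We use the following inequality \cite[Theorem 7.7.1]{Tr}. Let $A_i$ be independent centred symmetric matrices with $\|A_i\|\le u$ and $\sum_i\E A_i^2\preceq V$. For $t\ge\|V\|^{1/2}+u/3$,
\[
\PP\Big\{\Big\|\sum_iA_i\Big\|\ge t\Big\}\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+ut/3}\Big).
\]
Take $A_i=n^{-1}(\Gamma+\underline\lambda)^{-1/2}(\chi_i\otimes\chi_i-\Gamma)(\Gamma+\underline\lambda)^{-1/2}$. We may use $u=K/(n\underline\lambda)=1/(20\log n)$ and $V=u\Gamma(\Gamma+\underline\lambda)^{-1}$. Since $\underline\lambda\le1\le\mu_1$, we have $u/2\le\|V\|\le u$ and $8\tr V/\|V\|\le16K/\underline\lambda\le n$. The value $t=\frac12$ is admissible, and the bound is at most $n\exp(-3/(28u))\le1/n$. To pass from matrices to operators, compress to the first $N$ vectors of an eigenbasis of $\Gamma$ that starts with a top eigenvector, and let $N\to\infty$.
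\end{proof}

The next lemma removes the effective dimension from the bias. A single random variable controls all values of $\lambda$.

\begin{lemma}\label{lem:duhamel}
There is a random variable $Z\ge0$ with $\E Z^2\le K\|\beta^*\|^2/(2n)$ such that, for all $\lambda,\theta>0$,
\[
\big\|\big((\Gamma_n+\lambda)^{-\theta}-(\Gamma+\lambda)^{-\theta}\big)\beta^*\big\|\le\lambda^{-\theta}Z\sqrt{\theta/\lambda}.
\]
\end{lemma}
\begin{proof}
Define $Z^2=\int_0^\infty\|(\Gamma_n-\Gamma)e^{-u\Gamma}\beta^*\|^2du$. For deterministic $f\in\LL$,
\[
\E\|(\Gamma_n-\Gamma)f\|^2\le\frac1n\E\big[\|\langle f,\chi(X)\rangle_{\mathcal F}\|^2\|\chi(X)\|^2\big]\le\frac Kn\|\Gamma^{1/2}f\|^2 .
\]
The bound on $\E Z^2$ follows, since $\int_0^\infty xe^{-2ux}du\le\frac12$ for $x\ge0$. By Duhamel's formula and the Cauchy--Schwarz inequality,
\[
\|(e^{-t\Gamma}-e^{-t\Gamma_n})\beta^*\|=\Big\|\int_0^te^{-(t-u)\Gamma_n}(\Gamma_n-\Gamma)e^{-u\Gamma}\beta^*\,du\Big\|\le Z\sqrt t .
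\]
Let $q$ be the gamma density with shape $\theta$ and rate $\lambda$. Then $(x+\lambda)^{-\theta}=\lambda^{-\theta}\int_0^\infty e^{-tx}q(t)\,dt$ for $x\ge0$, and $\int_0^\infty\sqrt t\,q(t)\,dt\le\sqrt{\theta/\lambda}$ by Jensen's inequality. Integrating against $q$ proves the claim.
\end{proof}

It remains to bound the spectrum of $\Gamma$ by that of $C$. Splitting a kernel into a part of low rank and a part of small trace is a common way to bound effective dimensions; see, for example, \cite{JAT}. To bound $D$ we add a third part, of small operator norm. The estimate for that part is a form of the reduction criterion for separable states \cite{Ho}.

\begin{lemma}\label{lem:upfixed}
Let $p<\infty$ and $K_1=\sum_{l=1}^pl\kappa^{l-1}$. Every law in $\mathcal P(C)$ satisfies $D(6K_1\lambda)\le p\,\mathcal D_p(\lambda)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Take $m\le J$ as in \eqref{split}, and let $P_j$ be the projection onto the span of $e_1,\dots,e_j$. Write $\chi(X)=U+V+W$, where
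\[
U=\chi(P_mX),\qquad V=\chi(P_JX)-\chi(P_mX),\qquad W=\chi(X)-\chi(P_JX).
\]
Their second moment operators satisfy $\Gamma\preceq3(\Gamma_U+\Gamma_V+\Gamma_W)$.

The vector $U$ consists of symmetric tensors over an $m$-dimensional space. Hence
\[
\operatorname{rank}\Gamma_U\le\binom{m+p}p=1+\sum_{j\le m}\binom{j+p-1}{p-1}\le1+p\sum_{j\le m}j^{p-1}.
\]
Next, $(P_mX)^{\otimes l}$ is an orthogonal projection of $(P_JX)^{\otimes l}$, so
\[
\tr\Gamma_V=\sum_{l=1}^p\E\big[\|P_JX\|^{2l}-\|P_mX\|^{2l}\big]\le K_1\sum_{m<j\le J}\tau_j .
\]
Thus $\Gamma_V$ has at most $\lambda^{-1}\sum_{m<j\le J}\tau_j$ eigenvalues above $K_1\lambda$.

Finally, put $Q=I-P_J$. The projections $\Pi_{l,h}=P_J^{\otimes(h-1)}\otimes Q\otimes I^{\otimes(l-h)}$, $1\le h\le l\le p$, are mutually orthogonal in $\mathcal F$. Telescoping gives $W=\sum_{l,h}\Pi_{l,h}X^{\otimes l}$. For $f\in\mathcal F$, regard $\Pi_{l,h}f$ as a Hilbert--Schmidt operator $T:H\to H^{\otimes(l-1)}$ that acts through the $h$-th factor. Since $\|QCQ\|=\tau_{J+1}\le\lambda$,
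\[
\E\langle f,\Pi_{l,h}X^{\otimes l}\rangle^2\le\kappa^{l-1}\E\|TQX\|^2=\kappa^{l-1}\tr(TQCQT^*)\le\kappa^{l-1}\lambda\|\Pi_{l,h}f\|^2 .
\]
The Minkowski and Cauchy--Schwarz inequalities now give $\E\langle f,W\rangle^2\le K_1\lambda\|f\|^2$.

Consequently $\langle\Gamma f,f\rangle\le6K_1\lambda\|f\|^2$ whenever $f$ is orthogonal to the range of $\Gamma_U$ and to the eigenvectors of $\Gamma_V$ with eigenvalue above $K_1\lambda$. By \eqref{split}, these $f$ form a subspace of codimension at most $p\,\mathcal D_p(\lambda)$. The min--max principle completes the proof.
\end{proof}

When the degree grows, cutting off the coordinates as above costs a factor $l$ in degree $l$. We avoid this loss by retaining a hyperbolic cross of monomials, a classical device of approximation theory \cite{DTU}.

\begin{lemma}\label{lem:upall}
In case \textup{(b)}, every law in $\mathcal P(C)$ satisfies $\mu_k\lesssim M_p(k)$ for all integers $k\ge1$.
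\end{lemma}
\begin{proof}
Put $m_l=lk^{1/l}$, so that $kM_p(k)=\sum_{l=1}^p\kappa^lm_l^{1-a}$. Almost surely $X=\sum_jx_je_j$, with $\E x_j^2=\tau_j$. For each $1\le l\le p$ we choose a subspace $V_l\subset H^{\otimes l}$ and bound $\Delta_l=\E\operatorname{dist}(X^{\otimes l},V_l)^2$.
\smallskip

\noindent\emph{Degrees with $k^{1/l}\ge30$.} Let $u=m_l/60\ge l/2$ and $w_j=\min\{1,(u/j)^2\}$. Comparison with an integral gives $\sum_jw_j\le2u$. Define
\[
\Lambda=\{(j_1,\dots,j_l)\in\mathbb N^l:\ w_{j_1}\cdots w_{j_l}\ge e^{-l}\}.
\]
Let $V_l$ consist of the symmetric tensors in the span of $\{e_{j_1}\otimes\dots\otimes e_{j_l}:(j_1,\dots,j_l)\in\Lambda\}$. With $t=l/(4u)\le\frac12$,
\[
\dim V_l\le e^l\sum_{j_1\le\dots\le j_l}w_{j_1}\cdots w_{j_l}\le\frac{e^l}{t^l}\prod_j\frac1{1-tw_j}\le\frac{e^{l+4tu}}{t^l}=\Big(\frac{4e^2}{60}\Big)^lk\le2^{-l}k .
\]
The set $\Lambda$ is invariant under permutations, so the part of $X^{\otimes l}$ indexed by $\Lambda$ lies in $V_l$. Outside $\Lambda$ we have $l^{-1}\sum_{h=1}^l\log(1/w_{j_h})>1$. Therefore
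\[
\Delta_l\le\E\sum_{j_1,\dots,j_l}\frac1l\sum_{h=1}^l\log\Big(\frac1{w_{j_h}}\Big)x_{j_1}^2\cdots x_{j_l}^2\le2\kappa^{l-1}\sum_{j>u}\tau_j\log\frac ju\lesssim\kappa^lm_l^{1-a}.
\]

\noindent\emph{Degrees with $k^{1/l}<30$.} Take $V_l=\{0\}$ and $l'=\lceil l/2\rceil$. Then $m_{l'}\le900\,l'$. Since $\kappa<1$,
\[
\Delta_l\le\kappa^l\le\kappa^{l'}\kappa^{l'-1}\lesssim\kappa^{l'}m_{l'}^{1-a}.
\]
Each $l'$ arises from at most two values of $l$.
\smallskip

The sum of the constants and all the $V_l$ has dimension less than $1+k$, hence at most $k$. Ky Fan's principle gives
\[
k\mu_{2k}\le\sum_{i>k}\mu_i\le\sum_l\Delta_l\lesssim kM_p(k).
\]
The lemma follows, because $M_p(\lfloor i/2\rfloor)\le3^aM_p(i)$ for $i\ge2$, and $\mu_1\le K\lesssim M_p(1)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that no estimator improves on $\rho_n$. The reduction to testing is the usual one, as in \cite{CD,BM,GS}. The new step is to construct a predictor with covariance exactly $C$ for which $\Gamma$ has about $F(\lambda)$ eigenvalues of order $\lambda$. We use two standard results, in which $\mathcal K$ denotes the Kullback--Leibler divergence.

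\begin{theorem}[{\cite[Theorem 2.5]{Ts}}]\label{thm:tsy}
Let $\beta_0,\dots,\beta_N$, $N\ge2$, be parameters at mutual distance at least $2\varrho>0$ in a semi-distance $\mathrm d$, with data distributions $P_0,\dots,P_N$. Suppose that $\mathcal K(P_j,P_0)\le u\log N$ for all $j$, where $0<u<\frac18$. Then every estimator satisfies
\[
\max_jP_j\{\mathrm d(\hat\beta,\beta_j)\ge\varrho\}\ge\frac{\sqrt N}{1+\sqrt N}\Big(1-2u-\sqrt{\frac{2u}{\log N}}\Big).
\]
\end{theorem}

\begin{lemma}[Varshamov--Gilbert, {\cite[Lemma 2.9]{Ts}}]\label{lem:vg}
For $k\ge8$, the cube $\{0,1\}^k$ contains $N+1$ points, one of them zero, with $N\ge2^{k/8}$ and mutual Hamming distance at least $k/8$.
\end{lemma}

\subsection{Least favourable predictors}
Our predictors pick a random set of principal components and give them independent signs. The eigenvectors come from Walsh functions, as usual for inner-product kernels on a cube; see, for example, \cite{Mi}.

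\begin{lemma}\label{lem:blocks}
Let $\mathcal B$ be a countable family of non-empty finite subsets of $\mathbb N$, with weights $\pi_B>0$ such that
\begin{equation}\label{budget}
\sum_{B\ni j}\frac{\kappa\pi_B}{|B|}\le\tau_j,\qquad j\ge1.
\end{equation}
Call $T\subset\mathbb N$ admissible if $2\le|T|\le p$ and $T$ is contained in exactly one $B\in\mathcal B$. There is a centred law in $\mathcal P(C)$ for which $\Gamma$ has mutually orthogonal eigenvectors $f_T$, indexed by the admissible sets. If $T\subset B$, $|T|=l$ and $|B|=d$, then the eigenvalue $\mu_T$ satisfies
\begin{equation}\label{eig}
\pi_B\kappa^l\frac{l!}{d^l}\le\mu_T\le\pi_B\binom dl^{-1}\sum_{h=l}^p\kappa^h .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau_j'\ge0$ be the difference of the two sides of \eqref{budget}. Let $z_j$ be independent uniform signs. Independently of them, draw a label and define $X$ as follows.
\begin{itemize}
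\item With probability $\pi_B$ the label is $B$, and $X=X_B:=\sqrt{\kappa/|B|}\sum_{j\in B}z_je_j$.
\item With probability $\tau_j'/\kappa$ the label is $j$, and $X=\sqrt\kappa\,z_je_j$.
\end{itemize}
These probabilities sum to $\tr C/\kappa\le1$. With the remaining probability, $X=0$. Then $\|X\|^2\le\kappa$, $\E X=0$ and $\E[X\otimes X]=C$.

For admissible $T\subset B$, put $z_T=\prod_{j\in T}z_j$, $\psi_T=z_T\mathbf 1_{\{\text{label}=B\}}$ and $f_T=\E[\psi_T\chi(X)]$. For a fixed $x$ with $\|x\|^2\le\kappa$,
\[
\langle f_T,\chi(x)\rangle=\pi_B\sum_{h=0}^p\E\big[z_T\langle X_B,x\rangle^h\big].
\]
This vanishes if $\langle x,e_j\rangle=0$ for some $j\in T$. By admissibility, that is the case for every value of $X$ under a label other than $B$. If $x$ is the value of $X_B$ with signs $z'$, the substitution $z_j\mapsto z_jz_j'$ shows that the expression equals $\mu_Tz_T'$, where
\[
\mu_T=\pi_B\sum_{h=0}^p\kappa^hq_h,\qquad q_h=\E\Big[z_T\Big(\frac1d\sum_{j\in B}z_j\Big)^h\Big].
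\]
The number $q_h$ is the probability that, in $h$ independent uniform draws from $B$, the elements drawn an odd number of times form the set $T$. It is $0$ for $h<l$ and $l!/d^l$ for $h=l$. By symmetry it never exceeds $\binom dl^{-1}$. This gives \eqref{eig}.

We have shown that $\langle f_T,\chi(X)\rangle=\mu_T\psi_T$ almost surely. Hence $\Gamma f_T=\mu_Tf_T$ and $\langle f_T,f_{T'}\rangle=\mu_T\E[\psi_T\psi_{T'}]$. The last quantity is positive for $T=T'$ and zero otherwise.
\end{proof}

\begin{lemma}\label{lem:many}
Under Assumption~\ref{as:3} there are $c_2\ge1$ and $\lambda_0>0$ with the following property. For every $0<\lambda<\lambda_0$, some centred law in $\mathcal P(C)$ gives $\Gamma$ at least $F(\lambda)/c_2$ eigenvalues in $[\lambda/c_2,c_2\lambda]$.
\end{lemma}

\begin{proof}[Proof in case \textup{(a)}]
Take $\lambda_0=\tau_p$, so that $J=\#\{j:\tau_j>\lambda\}\ge p$. Consider families of $p$-element subsets of $\{1,\dots,J\}$ in which each $j$ belongs to at most $\lfloor\tau_j/\lambda\rfloor$ members. Let $\mathcal B$ be such a family that is maximal under inclusion. It is non-empty.

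Let $U$ be the set of $j\le J$ that belong to fewer than $\lfloor\tau_j/\lambda\rfloor$ members, and let $u=|U|$. By maximality, every $p$-element subset of $U$ is in $\mathcal B$. Hence $u^p\le p^p|\mathcal B|$: this follows from $\binom up\ge(u/p)^p$ if $u\ge p$, and from $|\mathcal B|\ge1$ otherwise. Counting incidences and using the monotonicity of $(\tau_j)$, we also get
\[
p|\mathcal B|\ge\sum_{j\le J,\ j\notin U}\Big\lfloor\frac{\tau_j}\lambda\Big\rfloor\ge\frac1{2\lambda}\sum_{u<j\le J}\tau_j .
\]
Therefore
\[
\mathcal D_p(\lambda)\le1+u^p+\frac1\lambda\sum_{u<j\le J}\tau_j\le(1+p^p+2p)\,|\mathcal B| .
\]
The weights $\pi_B=p\lambda/\kappa$ satisfy \eqref{budget}, and every $B\in\mathcal B$ is itself admissible. Lemma~\ref{lem:blocks} with $l=d=p$ gives $|\mathcal B|$ eigenvalues of order $\lambda$.
\end{proof}

\begin{proof}[Proof in case \textup{(b)}]
Here several degrees can contribute, and each receives its own block of coordinates. Let $k=F(\lambda)$. By taking $\lambda_0$ small we may assume that $k$ exceeds any constant independent of $p$. For $1\le l\le p$ put
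\[
m_l=lk^{1/l},\qquad k_l=\kappa^lm_l^{1-a}/\lambda .
\]
Since $M_p(k)=\lambda$, we have $\sum_lk_l=k$.
\smallskip

\noindent\emph{Step 1: the degrees.} Let $c_0=(1-\sqrt\kappa)/2$ and $\mathcal I=\{l\le p:k_l\ge c_0\kappa^{l/2}k\}$. Summing a geometric series gives $\sum_{l\in\mathcal I}k_l\ge k/2$. For $l\in\mathcal I$ and $l'=\lceil l/4\rceil$,
\[
c_0\kappa^{l/2}\le\frac{k_l}{k_{l'}}=\kappa^{l-l'}\Big(\frac{m_{l'}}{m_l}\Big)^{a-1}\le\kappa^{3l/4-1}k^{4(a-1)/l}.
\]
Taking logarithms shows that $l\le A\sqrt{\log k}$, with $A$ depending only on $a$ and $\kappa$. Also $1\notin\mathcal I$ for large $k$, because $k_1/k\le k_1/k_2=\kappa^{-1}(2/\sqrt k)^{a-1}$.
\smallskip

\noindent\emph{Step 2: the block sizes.} For $l\in\mathcal I$ we have
\[
c_0\sqrt\kappa\,k^{1/l}\le k_l^{1/l}\le k^{1/l},\qquad k^{1/l}\ge\exp(\sqrt{\log k}/A).
\]
In particular, $k_l^{1/l}\ge el$ for large $k$. Let $d_l$ be the least integer with $\binom{d_l}l\ge k_l$. The inequalities $(d/l)^l\le\binom dl\le(ed/l)^l$ give $lk_l^{1/l}/e\le d_l\le lk_l^{1/l}+1$. Hence $d_l\asymp m_l$ and $d_l\ge l^2\ge2l$. It follows that
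\begin{equation}\label{binom}
k_l\le\binom{d_l}l=\frac{d_l}{d_l-l}\binom{d_l-1}l\le2k_l,\qquad\frac{l!}{d_l^{\,l}}\binom{d_l}l=\prod_{i<l}\Big(1-\frac i{d_l}\Big)\ge\frac12 .
\end{equation}

\noindent\emph{Step 3: the position of the blocks.} If $l+1\le A\sqrt{\log k}$ and $k$ is large, then
\[
\log\frac{m_l}{m_{l+1}}\ge\frac{\log k-l-1}{l(l+1)}\ge\frac1{2A^2}.
\]
So $m_l$ decreases geometrically on this range, and $\sum_{h\in\mathcal I,\,h\ge l}d_h\lesssim m_l$ for $l\in\mathcal I$. Place disjoint consecutive intervals $B_l$ of lengths $d_l$, $l\in\mathcal I$, starting at $1$ and in decreasing order of $l$. Every $j\in B_l$ then satisfies $j\lesssim m_l$, and so $\tau_j\gtrsim m_l^{-a}$. Since $d_l\asymp m_l$, the weights $\pi_{B_l}=\eta\,m_l^{1-a}$ satisfy \eqref{budget} for a small constant $\eta>0$.

Every $l$-element subset $T$ of $B_l$ is admissible. There are at least $\sum_{l\in\mathcal I}k_l\ge k/2$ such sets. As $\pi_{B_l}\kappa^l=\eta\lambda k_l$, inequalities \eqref{eig} and \eqref{binom} give $\eta\lambda/4\le\mu_T\le\eta\lambda/(1-\kappa)$.
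\end{proof}

\subsection{Optimality of the rates}
\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:3} hold. For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$,
\[
\inf_{\hat\beta}\sup_{\mathcal M(C)}\PP\big\{\|\Gamma^s(\hat\beta-\beta^*)\|\ge c\,\rho_n\big\}\ge1-\delta .
\]
The infimum runs over all estimators, including those that know the law of $X$.
\end{theorem}
\begin{proof}
Put $t=\lambda_n/2$, so that $nt\varphi(t)^2<F(t)$. For large $n$, Lemma~\ref{lem:many} supplies a law in $\mathcal P(C)$ and orthonormal eigenvectors $\phi_1,\dots,\phi_k$ of $\Gamma$ with eigenvalues in $[t/c_2,c_2t]$, where $k\ge F(t)/c_2$. We keep this law fixed. Choose a unit vector $y\in L^2(S_2)$, and let $\epsilon=\sigma\xi y$ with $\xi$ standard normal and independent of $X$. Then Assumption~\ref{as:2} holds.

For $0<\eta\le1$ and $\omega$ in the set given by Lemma~\ref{lem:vg}, define
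\[
\beta_\omega=\frac{\eta R\,\varphi(t/c_2)}{\sqrt k}\sum_{i=1}^k\omega_i\,y\otimes\phi_i .
\]
Since $\varphi$ is non-decreasing, each $\beta_\omega$ satisfies Assumption~\ref{as:1}. For $\omega\ne\omega'$, inequality \eqref{cover} gives
\[
\|\Gamma^s(\beta_\omega-\beta_{\omega'})\|\ge\frac{\eta R}{\sqrt8}\Big(\frac t{c_2}\Big)^s\varphi\Big(\frac t{c_2}\Big)\ge\frac{\eta R}{\sqrt8\,c_\varphi(2c_2)^\nu}\,\rho_n .
\]
All responses are multiples of $y$, so the laws $P_\omega$ of the sample are those of a scalar Gaussian regression. Hence
\[
\mathcal K(P_\omega,P_0)=\frac n{2\sigma^2}\|\Gamma^{1/2}\beta_\omega\|^2\le\frac{c_2\eta^2R^2}{2\sigma^2}\,nt\varphi(t)^2\le\frac{c_2^2\eta^2R^2}{2\sigma^2}\,k\le\frac{4c_2^2\eta^2R^2}{\sigma^2\log2}\log N .
\]
Choose $\eta$ so that the coefficient of $\log N$ is at most $u=\delta/9$. As $n\to\infty$ we have $k\to\infty$, uniformly in $p$ in case (b). The bound of Theorem~\ref{thm:tsy} then tends to $1-2u>1-\delta$.
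\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\rho_n$ is the minimax rate over $\mathcal M(C)$. This holds under \eqref{growth} in case (a), and uniformly in the degree in case (b). The noise used for the lower bound has finite variance in $L^2(S_2)$, so both bounds concern the same class.
\end{remark}

\begin{remark}
For fixed $p\ge2$ and $\tau_j\asymp j^{-a}$, one law has the extremal spectrum at all scales. Apply Lemma~\ref{lem:blocks} to the blocks $\{2^i,\dots,2^{i+1}-1\}$ with weights $2^i\tau_{2^{i+1}}/\kappa$. For $2^i\ge p$, block $i$ contributes $\binom{2^i}p$ eigenvalues of order $2^{-i(p+a-1)}$. Together with Lemma~\ref{lem:upfixed}, this gives $\mu_k\asymp k^{-1-(a-1)/p}$. So $b=1+(a-1)/p$ is exactly the smallest exponent for which the eigenvalue assumption of \cite{GS} is compatible with this covariance.
\end{remark}

\end{document}
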